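# The Complexity of Enumerating Markov Equivalent Cyclic Graphs under d-Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The DAGs in a Markov equivalence class can be listed with linear delay, they are connected by single edge reversals, and their common orientations follow from four simple rules. We determine what remains of this picture for directed graphs with feedback, where equivalence is defined by d-separation. For enumeration, we obtain a dichotomy. If every strongly connected component of the input has at most two vertices, its entire class can be listed with polynomial delay and polynomial space. If one component of three vertices is allowed, no algorithm runs in time polynomial in input and output size, unless P = NP. The same lower bound holds for bounded-degree graphs that become acyclic when one edge is deleted. On such graphs, it is also coNP-complete to decide whether one variable is an ancestor of another throughout the class. Hence, unless P = NP, cyclic models have neither complete polynomial-time orientation rules nor a polynomial-time listable set of moves that connects every class. Unconditionally, there are classes on $n$ vertices that cannot be traversed without changing $\Omega(n)$ parent sets in a single step.

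## 1 Introduction

Feedback is common in the systems studied in causal analysis, from markets to gene regulation. Such systems are modeled by directed graphs that may contain cycles. For linear structural equations with independent errors, the implied conditional independences can still be read off by d-separation (Spirtes 1995). As in the acyclic case, these independences determine the graph only up to its *Markov equivalence class* (MEC). To know which causal conclusions they support, one has to explore this class.

For DAGs, this task is well understood. The rules of Meek (1995) find the orientations shared by all members, and Chickering (1995) showed that the members are connected by reversals of covered edges. Wienöbst et al. (2023) analyzed the enumeration algorithms that result from these two tools and gave a third one with linear delay. They also showed that the members can be ordered such that consecutive DAGs have structural Hamming distance (SHD) at most three. Much of this theory survives latent confounding. Maximal ancestral graphs without selection bias have complete orientation rules (Zhang 2008), a transformational characterization (Zhang and Spirtes 2005), and a polynomial-delay enumeration algorithm (Wang, Du, and Zhou 2025).

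Less is known about feedback. Equivalent graphs need not even share a skeleton, as the standard example shows:

$$x\to a\rightleftarrows b\leftarrow y \qquad\text{and}\qquad x\to b\rightleftarrows a\leftarrow y .$$

Richardson (1996b, 1997) characterized Markov equivalence and showed that it can be tested in polynomial time. Claassen and Mooij (2023) simplified the test. The CCD algorithm (Richardson 1996a) learns a summary that determines the class, but this summary need not display all shared ancestral relations. Semnani and Robeva (2023) study how to construct one member from the independences. Transformational characterizations exist for the different notion of *distributional* equivalence of linear cyclic models (Lacerda et al. 2008; Ghassami et al. 2020; Dai et al. 2026). For Markov equivalence, we know of no published counterpart to Meek's rules, to Chickering's moves, or to efficient enumeration.

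In this paper, we settle whether these counterparts exist, assuming P ≠ NP. Our main result is a dichotomy in the size of the strongly connected components of the input. If they have at most two vertices, the MEC can be enumerated with polynomial delay and space (Theorem 1). This includes the members with large components, which can exist even if the input is a DAG. With one component of three vertices, an MEC can encode the satisfying inputs of an arbitrary satisfiable Boolean circuit (Theorem 2). So can the MEC of a bounded-degree DAG with one additional edge (Theorem 3). In both cases, output-polynomial enumeration would imply P = NP (Theorem 5).

The constructions also rule out the two classical tools. Deciding whether an edge or an ancestral relation is shared by all members is coNP-complete, without latent variables or background knowledge (Theorem 4). No polynomial-time listable set of moves connects all classes, unless P = NP (Corollary 2). Finally, and without any assumption, the SHD bound of three extends to the cyclic members of every class that contains a DAG (Corollary 1), while other classes require $\Omega(n)$ (Corollary 3).

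## 2 Preliminaries

A *graph* $G=(V,E)$ is directed, has $n$ vertices, and has no loops. The edges $u\to v$ and $v\to u$ may both be present. The *family* of $v$ is $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$, where $\mathrm{Pa}(v)$ is the set of parents. We write $\mathrm{An}(U)$ for the ancestors of $U$, including $U$ itself, and call $U$ *ancestral* if $\mathrm{An}(U)=U$.

A *component* is a strongly connected component, and it is *nontrivial* if it has at least two vertices. For a component $C$, the set $\mathrm{Pa}(C)$ consists of the vertices outside $C$ that have a child in $C$. The SHD of two graphs is the number of unordered vertex pairs on which they differ.

For an ancestral set $A$, the *moral graph* $M_G(A)$ is the undirected graph on $A$ in which two vertices are adjacent if both lie in $\mathrm{Fa}(v)$ for some $v\in A$. Enlarging $A$ never removes an edge. We use d-separation only in the following form.

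**Fact 1** (Spirtes 1995). *A set $Z\subseteq V\setminus\{x,y\}$ d-separates $x$ and $y$ iff it meets every path between them in $M_G(\mathrm{An}(Z\cup\{x,y\}))$.*

Two graphs are *Markov equivalent*, written $G\equiv G'$, if they have the same d-separations. The class $[G]$ contains all graphs equivalent to $G$, cyclic or not.

An enumeration algorithm has *polynomial delay* if it needs polynomial time before the first output, between two outputs, and after the last one. It is *output-polynomial* if its total time is polynomial in $n+|[G]|$, which is a weaker requirement.

**Fact 2** (Richardson 1996b). *Markov equivalence of two graphs can be decided in polynomial time.*

A *v-structure* of a DAG is an induced subgraph $x\to c\leftarrow y$. An edge $u\to v$ of a DAG is *covered* if $\mathrm{Pa}(v)=\mathrm{Fa}(u)$.

**Fact 3** (Verma and Pearl 1990; Chickering 1995). *Two DAGs are equivalent iff they have the same skeleton and v-structures. In that case, one can be turned into the other by reversing covered edges, and only edges on which they differ have to be reversed.*

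A *consistent extension* of a partially directed acyclic graph (PDAG) orients the undirected edges without creating a cycle or a new v-structure.

**Fact 4** (Wienöbst et al. 2023). *The consistent extensions of a PDAG can be enumerated in polynomial space with linear delay, after an initialization in time $O(n^3)$.*

An undirected graph is *chordal* if it has no chordless cycle of length at least four. A vertex is *simplicial* if its neighbors form a clique.

**Fact 5** (Dirac 1961). *If a clique $S$ of a chordal graph does not contain all vertices, there is a simplicial vertex outside $S$.*

We call distinct vertices $x$ and $y$ *linked*, written $x\sim y$, if they are adjacent in $M_G(\mathrm{An}(\{x,y\}))$. The endpoints of an edge are linked, and in a DAG no other pairs are. A *collider triple* $(x,c,y)$ consists of distinct vertices with $x\sim c\sim y$, $x\not\sim y$, and $c\notin\mathrm{An}(\{x,y\})$.

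These are the p-adjacencies and unshielded non-conductors of Richardson (1997). The next lemma is essentially part of his characterization. We prove it in the form we need.

**Lemma 1.** *Let $G\equiv G'$ and $U\subseteq V$.*

1. *If $x\sim y$, one of the two is an ancestor of the other. If $x\sim y$ and $x\in \mathrm{An}(y)$, then $x\in C\cup\mathrm{Pa}(C)$, where $C$ is the component of $y$.*
2. *The graphs $M_G(\mathrm{An}_G(U))$ and $M_{G'}(\mathrm{An}_{G'}(U))$ agree on $U$.*
3. *Let $x,y\in U$ be distinct and nonadjacent in these graphs, and let $x\sim c\sim y$. Then $c\in\mathrm{An}_G(U)$ iff $c\in\mathrm{An}_{G'}(U)$.*

*In particular, $G$ and $G'$ have the same linked pairs and collider triples, and $M_G(V)=M_{G'}(V)$.*

*Proof.* For item 1, let $x,y\in\mathrm{Fa}(v)$ with $v\in\mathrm{An}(\{x,y\})$. Both vertices are ancestors of $v$, which gives the first claim. If $x\in\mathrm{An}(y)$, then $v\in\mathrm{An}(y)$ and thus $v\in C$, which gives the second.

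For distinct $x,y\in U$, let $\mathcal Z$ be the collection of sets that d-separate $x$ and $y$ and contain $U\setminus\{x,y\}$. It is the same for $G$ and $G'$. If $x$ and $y$ are adjacent in $M(\mathrm{An}(U))$, then $\mathcal Z$ is empty by Fact 1. Otherwise it contains $\mathrm{An}(U)\setminus\{x,y\}$. This shows item 2.

For item 3, if $c\in\mathrm{An}(U)$, then $x-c-y$ is a path in $M(\mathrm{An}(U))$, so $c$ lies in every set of $\mathcal Z$. If $c\notin\mathrm{An}(U)$, then $c$ is missing from $\mathrm{An}(U)\setminus\{x,y\}\in\mathcal Z$. Thus $\mathcal Z$ determines whether $c\in\mathrm{An}(U)$. ∎

## 3 Polynomial Delay for Components of Size Two

Small components in the input do not bound the components of the other members. Consider the graph with

$$\mathrm{Fa}(a)=\mathrm{Fa}(b)=\{a,b,c\},\qquad \mathrm{Fa}(c)=\mathrm{Fa}(d)=\{b,c,d\}.$$

It is strongly connected, yet it is equivalent to a DAG, since its only d-separation is that of $a$ and $d$ by $\{b,c\}$.

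We therefore proceed in two steps. First, we arrange every MEC into a forest whose roots have no such removable feedback. Then we describe the roots for inputs with components of size at most two. The forest is built from two operations.

**Lemma 2.** *The following operations preserve Markov equivalence.*

1. *Insert $k\to v$, where $k\in\mathrm{An}(v)$ and $\mathrm{Fa}(v)\cup\{k\}$ is a clique of $M(\mathrm{An}(v))$.*
2. *Delete $z\to w$, where $\mathrm{Fa}(z)=\mathrm{Fa}(w)$.*

*Proof.* The first operation changes neither the ancestral sets nor their moral graphs.

For the second, let $K$ be the common family, $G'$ the new graph, and $A=\mathrm{An}_{G'}(U)$ for a set $U$. If $w\notin A$ or $z\in A$, then $A=\mathrm{An}_G(U)$ and $M_G(A)=M_{G'}(A)$.

Otherwise, $K\setminus\{z\}\subseteq A$ and $\mathrm{An}_G(U)=A\cup\{z\}$. The only child of $z$ in $A$ is $w$. Hence $M_G(A\cup\{z\})$ arises from $M_{G'}(A)$ by joining $z$ to the clique $K\setminus\{z\}$. Any path through $z$ can be shortcut, so the separations among vertices of $A$ agree. Fact 1 completes the proof. ∎

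**Definition 1.** A vertex $z$ of a nontrivial component $C$ is *loose* if it is simplicial in $M(\mathrm{An}(C))$. A graph without loose vertices is *reduced*.

Fix an order of $V$. For a graph $G$ that is not reduced, we define a graph $\mathrm{red}(G)$. Let $z$ be the smallest loose vertex and $C$ its component. Let $K$ be the clique formed by $z$ and its neighbors in $M(\mathrm{An}(C))$. Let $W$ consist of $z$ and its children in $C$. Then $|W|\ge2$ and $\mathrm{Fa}(v)\subseteq K$ for all $v\in W$.

- If some $v\in W$ has $\mathrm{Fa}(v)\ne K$, insert the lexicographically first missing edge from $K$ to $W$.
- Otherwise, delete $z\to w$ for the smallest $w\in W\setminus\{z\}$.

**Lemma 3.** *We have $\mathrm{red}(G)\equiv G$. Iterating $\mathrm{red}$ never enlarges a component and reaches a reduced graph after $O(n^3)$ steps.*

*Proof.* Equivalence follows from Lemma 2. An insertion preserves the ancestral sets and their moral graphs. So does a deletion with $|W|\ge3$, because a path $z\to w'\to w$ remains and $\mathrm{Fa}(z)=K$. Such steps leave $z$ and $K$ unchanged.

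Hence, after at most $n^2$ insertions and $n$ deletions, a deletion with $|W|=2$ occurs. It leaves $z$ without a child in $C$ and increases the number of components. This can happen fewer than $n$ times. ∎

Thus, $\mathrm{red}$ is the parent function of a forest on $[G]$, whose roots are the reduced members.

To find the roots, we compare with a DAG. Let $G$ have components of size at most two. Define $D(G)$ by setting, for each component $C=\{a,b\}$ with $a<b$, the parents of $a$ to $\mathrm{Pa}(C)$ and those of $b$ to $\mathrm{Pa}(C)\cup\{a\}$. This is the collapsed graph of Spirtes (1995). It is acyclic, and ancestors in $D(G)$ are ancestors in $G$. It need not be equivalent to $G$.

**Lemma 4.** *If the components of $G$ have size at most two, the adjacent pairs of $D(G)$ are the linked pairs of $G$, and its v-structures are the collider triples of $G$.*

*Proof.* Both families of a component $C=\{a,b\}$ contain $a$ and $b$. So every vertex of $\mathrm{Pa}(C)$ is linked to both. Together with item 1 of Lemma 1, this gives the first claim.

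In a v-structure $x\to c\leftarrow y$ of $D(G)$, neither $x$ nor $y$ lies in the component of $c$, as they would otherwise be adjacent. Hence $c\notin\mathrm{An}_G(\{x,y\})$. Conversely, in a collider triple, $x$ and $y$ are parents of the component of $c$ by Lemma 1. ∎

The following lemma is the key to the algorithm.

**Lemma 5.** *Let $G_0$ have components of size at most two, and let $G\equiv G_0$ be reduced. Then every nontrivial component of $G$ is a component of $G_0$.*

*Proof.* Let $C$ be a nontrivial component of $G$, and put $S=\mathrm{Pa}_G(C)$ and $A=\mathrm{An}_G(C)$. Let $J$ be the undirected graph on $C\cup S$ that joins all linked pairs and all pairs within $S$. Every vertex of $C$ has the same neighbors in $J$ as in $M_G(A)$.

*The graph $J$ is chordal.* Suppose it has a chordless cycle of length at least four. As $S$ is a clique, each vertex of the cycle has a cycle neighbor in $C$, and it is an ancestor of this neighbor in $G$. So no three consecutive vertices form a collider triple. By Lemmas 1 and 4, no three form a v-structure of $D(G_0)$.

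If all consecutive pairs are linked, this contradicts the acyclicity of $D(G_0)$. Otherwise, the cycle consists of unlinked vertices $x,y\in S$ and a path of linked pairs between them with interior in $C$. This path has no collider in $D(G_0)$, so it lies in $\mathrm{An}_{G_0}(\{x,y\})$. It is therefore a path in the moral graph of this set, and every set that d-separates $x$ and $y$ meets $C$. But $\mathrm{An}_G(\{x,y\})\setminus\{x,y\}$ d-separates them and avoids $C$, a contradiction.

*Some vertex of $C$ is linked to all of $S$.* By Fact 5, we can order $C$ as $z_1,\dots,z_k$ such that $z_i$ is simplicial in $J-\{z_1,\dots,z_{i-1}\}$. Initially, $C$ is connected in $J$ and contains a neighbor of each vertex of $S$. Removing $z_i$ with $i<k$ preserves both properties: $z_i$ has a remaining neighbor in $C$, which is adjacent to all its other remaining neighbors. Thus $t=z_k$ is linked to all of $S$.

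*If $z\in C\setminus\{t\}$ is simplicial in $J$, then $\{z,t\}$ is a component of $G_0$, and $t$ is the only neighbor of $z$ in $C$.* Since $z$ is not loose, it has two neighbors $x,y$ that are nonadjacent in $M_G(A)$. They are adjacent in $J$, so both lie in $S$. The set

$$T=\{c\in C : x\sim c\sim y\}$$

contains $z$, $t$, and all neighbors of $z$ in $C$. For $c,c'\in T$, we have $\mathrm{An}_G(\{x,y,c\})=A\ni c'$ and $c'\notin\mathrm{An}_G(\{x,y\})$. Applying item 3 of Lemma 1 to $\{x,y,c\}$ and to $\{x,y\}$ yields $c'\in\mathrm{An}_{G_0}(c)$. So $T$ lies in one component of $G_0$, which forces $T=\{z,t\}$.

The last claim applies to $z_1$. If $k\geq3$, then $z_2$ is not adjacent to $z_1$ and is thus simplicial in $J$ as well. Both $\{z_1,t\}$ and $\{z_2,t\}$ would be components of $G_0$, which is impossible. Hence $C=\{z_1,t\}$. ∎

Now let $G_0$ be reduced, with components of size at most two. We call its nontrivial components the *2-cycles*. For a 2-cycle $C$, put $Q_C=\mathrm{Pa}_{G_0}(C)$.

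Let $\Pi$ be the PDAG obtained from $D(G_0)$ as follows. An edge stays directed if it belongs to a v-structure or has an endpoint in a 2-cycle. All other edges become undirected.

Let $D$ be a consistent extension of $\Pi$. An *expansion* of $D$ replaces the edges into each 2-cycle $C=\{a,b\}$ by $a\rightleftarrows b$ and, for each $p\in Q_C$, at least one of $p\to a$ and $p\to b$. The DAG $D$ has a topological order in which the vertices of each 2-cycle are consecutive. Hence the nontrivial components of an expansion $G$ are the 2-cycles, and $D(G)=D$. All expansions of $D$ have the same ancestral sets. Let $G_D$ be the one that copies the edges into the 2-cycles from $G_0$.

We define a 2-CNF formula $\psi_D$, in which the variable $X_{pa}$ stands for the edge $p\to a$. For each 2-cycle $C=\{a,b\}$, with $A=\mathrm{An}_{G_D}(C)$, it has the following clauses.

- For each $p\in Q_C$, it has $X_{pa}\vee X_{pb}$.
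- For distinct $p,q\in Q_C$ that are adjacent in $M_{G_D}(A)$ but not in $M_{G_D}(A\setminus C)$, it has $X_{pa}\vee X_{qb}$ and $X_{pb}\vee X_{qa}$.
- For distinct $p,q\in Q_C$ that are nonadjacent in $M_{G_D}(A)$, it has $\neg X_{pa}\vee\neg X_{qa}$ and $\neg X_{pb}\vee\neg X_{qb}$.

The first group describes the expansions. Given this group, the second says that $p$ and $q$ have a common child in $C$, and the third says that they have none.

**Lemma 6.** *The reduced members of $[G_0]$ are exactly the expansions of consistent extensions $D$ of $\Pi$ that satisfy $\psi_D$. Each $\psi_D$ is satisfiable.*

*Proof.* We first show $G_D\equiv G_0$. By Fact 3, $D$ arises from $D(G_0)$ by reversing covered edges $u\to v$ that have no endpoint in a 2-cycle. The families of $u$ and $v$ are the same in the corresponding expansion. Adding $v\to u$ to it makes these families equal. By item 2 of Lemma 2, deleting either of the two edges then gives equivalent graphs.

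Next, an expansion $G$ of $D$ is equivalent to $G_D$ iff it satisfies $\psi_D$. Necessity follows from item 2 of Lemma 1, applied to $A$ and $A\setminus C$. For sufficiency, we show $M_G(B)=M_{G_D}(B)$ for all ancestral sets $B$ by induction on $|B|$.

This is immediate if $B$ is a union of smaller ancestral sets. Otherwise $B=\mathrm{An}(C)$ for a component $C$, and the moral graphs of $B\setminus C$ agree. If $C$ is trivial, both graphs add the same family. If $C$ is a 2-cycle, both join each vertex of $C$ to the rest of $C\cup Q_C$, and $\psi_D$ ensures that they add the same new edges within $Q_C$. In particular, $G_D$ satisfies $\psi_D$.

It remains to relate expansions to reduced graphs. Since $G_0$ is reduced, each 2-cycle $C=\{a,b\}$ has vertices $x,y\in Q_C$ that are nonadjacent in $M(\mathrm{An}(\{x,y,a\}))$. By Lemma 1, this holds in every member of $[G_0]$. In an expansion, this ancestral set is $\mathrm{An}(C)$. So every expansion in $[G_0]$ is reduced.

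Conversely, let $G\in[G_0]$ be reduced. Applying Lemma 5 in both directions shows that $G$ and $G_0$ have the same components. Take $C,x,y$ as above and $c\in Q_C$. We claim $c\in\mathrm{An}_G(a)$.

- If $c$ is an end of a collider triple with middle vertex $a$, this follows from Lemma 1. This case covers $x$, $y$, and every $c$ that is unlinked to one of them.
- Otherwise $x\sim c\sim y$, and item 3 of Lemma 1 gives $c\in\mathrm{An}_G(\{x,y,a\})=\mathrm{An}_G(a)$.

As $c\sim a$, we get $c\in\mathrm{Pa}_G(C)$. By symmetry, $\mathrm{Pa}_G(C)=Q_C$. With Lemma 4, it follows that $D(G)$ is a consistent extension of $\Pi$, and $G$ is one of its expansions. ∎

Algorithm 1 lists the roots and traverses each tree by reverse search (Avis and Fukuda 1996).

```
Algorithm 1: CYCLIC-ENUM
input : A graph G0 whose components have at most two vertices.
output: All members of [G0].

while G0 is not reduced do G0 := red(G0)
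foreach consistent extension D of Π do
    foreach expansion G of D that satisfies ψ_D do
        visit(G)

function visit(G)
    output G
    foreach G' obtained by inserting or deleting one edge of G do
        if G' is not reduced and red(G') = G then visit(G')
```

**Theorem 1.** *If all components of a graph have at most two vertices, its MEC can be enumerated with polynomial delay and polynomial space.*

*Proof.* By Lemma 3, the first line preserves the class and the bound on the components. By Lemma 6, the two outer loops produce exactly the reduced members. Each is produced once, since $G$ determines $D=D(G)$. The call `visit(G)` outputs every graph that leads to $G$ under $\mathrm{red}$, once each. By Lemma 3, these trees partition the class.

The first loop has polynomial delay by Fact 4. The second is never empty. It is implemented by fixing variables one at a time and pruning with a 2-SAT test (Aspvall, Plass, and Tarjan 1979). Each call of `visit` examines $O(n^2)$ candidates in polynomial time, and the recursion depth is $O(n^3)$. This bounds both delay and space. ∎

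For classes that contain a DAG, we also obtain short steps between all members, including the cyclic ones.

**Corollary 1.** *An MEC that contains a DAG is connected by single edge insertions and deletions. Its members can be ordered such that consecutive graphs have SHD at most three.*

*Proof.* By Lemmas 3 and 5, such steps lead from every member to a DAG. The DAGs are connected by covered edge reversals, and each reversal is an insertion followed by a deletion within the class (Lemma 2). The nodes of any connected graph can be ordered with consecutive distances at most three (Sekanina 1960), which is the argument Wienöbst et al. (2023) use for DAGs. ∎

## 4 Components of Size Three

The formula $\psi_D$ distributes the parents of a component over two families. With three families, this becomes a coloring problem.

Our reductions treat the families as a cover of the moral graph by cliques. This view is known from the hardness of recognizing competition graphs (Opsut 1982) and moral graphs (Verma and Pearl 1993). The use of auxiliary vertices to exempt edges from a clique cover goes back to Orlin (1977). Here, we additionally have to control the entire class of a graph that is already given.

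A *circuit* $\Phi$ consists of NOT gates and AND gates with two distinct inputs, and it has a designated output wire. Using double negations, we may assume that every wire is incident to at least one and at most three gates. This increases the size by a constant factor. A *valuation* assigns values to all wires in accordance with the gates, so there is one valuation per input. We write $\#\Phi$ for the number of satisfying inputs.

A *set coloring* of an undirected graph gives each vertex a nonempty subset of $\{1,2,3\}$ such that adjacent vertices receive disjoint sets.

**Lemma 7.** *From $\Phi$, one can compute in polynomial time an undirected graph $X$ with exactly $6\cdot\#\Phi$ set colorings. All of them use only singletons, and one of them can be computed from any satisfying input. The graph $X$ contains a triangle $s_1,s_2,s_3$ and has at least two non-edges.*

*Proof.* Let $\mathrm{NAE}(\cdot,\cdot,\cdot)$ state that its arguments are not all equal. We express $\Phi$ by the following constraints.

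- A gate $w=u\wedge v$ becomes $\mathrm{NAE}(\neg w,u,0)$, $\mathrm{NAE}(\neg w,v,0)$, and $\mathrm{NAE}(u,v,\neg w)$.
- A gate $w=\neg u$ becomes $\mathrm{NAE}(u,u,w)$.
- The output wire $w$ receives $\mathrm{NAE}(w,0,0)$.

The solutions are exactly the satisfying valuations.

Start $X$ with the triangle. Its vertices receive distinct singletons. Up to the six permutations of the colors, $s_i$ has color $i$.

For each wire $w$, add six vertices $w_{ij}$ with distinct $i,j\in\{1,2,3\}$. Join $w_{ij}$ to the vertex $s_\ell$ with $\ell\notin\{i,j\}$, and to both vertices $w_{ki}$ with $k\neq i$. The sets of $w_{ij}$ and $w_{ji}$ are disjoint subsets of $\{i,j\}$, so they are singletons.

If $w_{ij}$ has its first index as its color, then so do both vertices $w_{ki}$, and this propagates to all six. Thus there are exactly two possibilities. Either every $w_{ij}$ has color $i$, which we read as $w=1$, or every $w_{ij}$ has color $j$, which we read as $w=0$.

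Define the *$(i,j)$-vertex* of the arguments $w$, $\neg w$, and $0$ as $w_{ij}$, $w_{ji}$, and $s_j$, respectively. It has color $i$ if the argument is true and color $j$ otherwise. For each constraint, add a vertex adjacent to the $(1,2)$-vertex of the first argument, the $(2,3)$-vertex of the second, and the $(3,1)$-vertex of the third.

These neighbors use all three colors if the arguments are equal, and exactly two colors otherwise. So the new vertex can be colored iff the constraint holds, and its color is then unique. Finally, $s_1w_{12}$ and $s_1w_{13}$ are non-edges. ∎

**Theorem 2.** *Given a circuit $\Phi$ and one satisfying input, one can compute in polynomial time a graph $G$ with $|[G]|=6\cdot\#\Phi$. In every member of $[G]$, exactly three vertices lie on cycles.*

*Proof.* Let $X$ be the graph of Lemma 7 and $P$ its vertex set. For a proper 3-coloring $\chi$ of $X$, we define $G_\chi$ as follows.

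- The vertices of $P$ have no parents.
- For each non-edge $pq$ of $X$, there is a vertex $z_{pq}$ with parents $p$ and $q$.
- A vertex $t$ has all vertices $z_{pq}$ as parents.
- The set $C=\{c_1,c_2,c_3\}$ carries all six edges, and $t\to c_i$ for all $i$.
- For each $p\in P$, there is the edge $p\to c_{\chi(p)}$.

The only ancestral set that meets $C$ is $V$, and the subgraph on $V\setminus C$ does not depend on $\chi$. Neither does $M(V)$. Indeed, it joins each vertex of $C\cup\{t\}$ to the rest of $C\cup\{t\}\cup P$. Two vertices of $P$ are adjacent in it iff they form a non-edge of $X$, because vertices of the same color already share a child $z_{pq}$. Hence all graphs $G_\chi$ are equivalent. Let $G$ be the one obtained from the given input.

Let $G'\equiv G$. The linked pairs are the pairs within $C$, the pairs $pz_{pq}$ and $z_{pq}t$, and the pairs between $P\cup\{t\}$ and $C$. Every linked pair that is not within $C$ occurs in a collider triple of one of the forms

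$$(p,z_{pq},q),\qquad (z_{pq},t,z_{p'q'}),\qquad (p,c_i,t).$$

By Lemma 1, an edge of $G'$ on such a pair must point to the middle vertex. So $V\setminus C$ is ancestral and acyclic in $G'$. Its linked pairs are therefore edges, and $G'$ agrees with $G$ on $V\setminus C$.

For $p\in P\cup\{t\}$, let $\kappa(p)=\{i : p\to c_i \text{ in } G'\}$. We use $M_{G'}(V)=M_G(V)$. Each $\kappa(p)$ is nonempty, because $p$ is adjacent to $c_1$ in this graph. The endpoints of an edge of $X$ are nonadjacent in it, so their sets are disjoint. By Lemma 7, $\kappa$ is a proper 3-coloring $\chi$ on $P$.

The vertices $s_1,s_2,s_3$ each have exactly one child in $C$, and these children are distinct. Each $s_j$ must share a family with each vertex of $C\cup\{t\}$. Hence all three families of $C$ contain $C\cup\{t\}$, and $G'=G_\chi$. ∎

## 5 Sparse Graphs with One Feedback Edge

The graphs of Theorem 2 have vertices of large degree. We now show that bounding the degree does not help, even if all cycles share one edge.

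We first rewrite $\Phi$ as a covering problem. It has *targets* and *choosers*, and each chooser has a list of *options*, which are nonempty sets of targets. A *selection* picks one option for each chooser.

For each gate $g$, each wire $w$ at $g$, and each row $r$ of the truth table of $g$, there is an *ordinary target* $(g,w,r)$. Let $T(g,w,b)$ be the set of those with $r(w)=b$. It is nonempty. We order it as $t_1,\dots,t_k$ and call $t_1$ its *head*. There are three kinds of choosers.

- Each gate $g$ has, for each row $r$, the option $\{(g,w,r): w\text{ at }g\}$.
- Each wire $w$ has, for each value $b$, the option that consists of the heads of $T(g,w,1-b)$ for all gates $g$ at $w$.
- Each set $T(g,w,b)=\{t_1,\dots,t_k\}$ has $k-1$ *fillers*. The $i$-th filler has the options $\{t_i\}$ and $\{t_{i+1}\}$.

Finally, one special target $t^*$ is added to the option of the output wire for the value 1.

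**Lemma 8.** *The covering problem has the following properties.*

1. *The selections that cover all ordinary targets correspond bijectively to the valuations. Such a selection covers no target twice, and it covers $t^*$ iff the output is 1.*
2. *Two targets from different options of one chooser are distinct and lie in no common option.*

*Proof.* Fix a gate $g$ and a wire $w$ at $g$. The fillers of $T(g,w,0)$ miss at least one of its targets, and the same holds for $T(g,w,1)$. The choosers $g$ and $w$ each cover exactly one target in the union of these sets. So they must cover targets in different sets. This means that the row picked by $g$ agrees with the value picked by $w$.

If $t_j$ is covered in this way, the fillers can complete the cover in exactly one way: the $i$-th picks $t_i$ for $i<j$ and $t_{i+1}$ for $i\ge j$. This proves item 1.

The options of each chooser are disjoint. No option contains two targets of the same gate with different rows, which proves item 2 for gates and fillers. Two targets of the same wire can only occur together in an option of that wire, and $t^*$ occurs in just one option. This proves item 2 for wires. ∎

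For a selection $\sigma$, we define a graph $G_\sigma$. Each target and each chooser $i$ has two *core vertices* $\alpha_i$ and $\beta_i$, and we call $\{\alpha_i,\beta_i\}$ its *bar*. For an option $O$ of a chooser $j$, the *block* $K(j,O)$ is the union of the bars of $j$ and of the targets in $O$. The graph is built in five steps.

1. For each chooser $j$, set $\mathrm{Fa}(\alpha_j)=K(j,\sigma(j))$.
2. For any two vertices $p,q$ that lie in a common block and do not form a bar, add a vertex $z_{pq}$ with parents $p$ and $q$.
3. Add a full binary tree directed away from its root $h$. It has one leaf for each core vertex $v$ that received no parents in step 1, and this leaf is the only parent of $v$.
4. Add a full binary tree directed toward its root $h'$. It has one leaf for each vertex $z_{pq}$, and $z_{pq}$ is the only parent of this leaf.
5. Add the edge $h'\to h$.

Only step 1 depends on $\sigma$. Blocks have bounded size, and each vertex lies in a bounded number of them. So the degree is bounded by an absolute constant, and $n$ is linear in the size of $\Phi$.

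Without $h'\to h$, the graph is acyclic. With it, the graph is strongly connected: $h$ reaches each chooser vertex $\alpha_j$ through $\beta_j$, and every core vertex has a child $z_{pq}$. A directed cycle is determined by its at most three vertices outside the trees, so there are $O(n)$ cycles.

We call the vertices other than the $\alpha_j$ of choosers *fixed*. Each vertex $v$ gets a *key*, which is a pair of vertices in its family. The key of $\alpha_j$ is the bar of $j$. The key of a fixed vertex consists of the vertex and one of its parents.

**Lemma 9.** *All selections $\sigma$ that cover every target give the same moral graph $H=M_{G_\sigma}(V)$. It has the following properties.*

1. *A clique that contains a fixed vertex $v$ and one of its parents is a subset of $\mathrm{Fa}(v)$, and this family contains no bar.*
2. *A clique that contains the bar of a chooser $j$ is a subset of a block of $j$.*
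3. *No clique contains the keys of two different vertices.*

*Proof.* Two core vertices are adjacent iff they lie in a common block. For bars, this holds because $\sigma$ covers every target. For other pairs, it holds because of the vertices $z_{pq}$. The remaining edges do not depend on $\sigma$.

For item 1, observe that no vertex of the first tree lies in a triangle. The neighbors of $z_{pq}$ are $p$, $q$, and its leaf, so its only triangle is its family. The only triangles that meet the second tree are the families of its inner vertices. These cases cover all edges into fixed vertices. The only fixed families with two core vertices are those of the $z_{pq}$, and $\{p,q\}$ is not a bar.

For item 2, every common neighbor of $\alpha_j$ and $\beta_j$ belongs to a target in an option of $j$. By item 2 of Lemma 8, vertices from different options are nonadjacent.

For item 3, the keys of two fixed vertices in one clique would make each a parent of the other by item 1, but the graph has no cycle of length two. Item 1 also excludes a fixed key together with a bar. Item 2 excludes the bars of two choosers. ∎

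The *family set* of a graph is $\{\mathrm{Fa}(v):v\in V\}$. It forgets which vertex a family belongs to.

**Theorem 3.** *Given a circuit $\Phi$ and one satisfying input, one can compute in polynomial time a graph $G$ of bounded degree that becomes acyclic when one edge is deleted, such that the following holds. The family sets of the members of $[G]$ correspond bijectively to the satisfying inputs, and each is shared by $O(n)$ members.*

*Proof.* By Lemma 8, the satisfying inputs correspond to the selections $\sigma$ that cover every target. The graphs $G_\sigma$ for these selections are strongly connected and have moral graph $H$, so they are equivalent. Their family sets are distinct. Let $G$ be the one for the given input.

Let $G'\equiv G$. Its $n$ families are cliques that cover all edges of $H$, including the $n$ keys. By item 3 of Lemma 9, each family contains exactly one key, and each key lies in exactly one family. Let $F_v$ be the family of $G'$ that contains the key of $v$.

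For fixed $v$, we have $F_v\subseteq\mathrm{Fa}_G(v)$. For each $p\in\mathrm{Pa}_G(v)$, some family of $G'$ contains $p$ and $v$. It is a subset of $\mathrm{Fa}_G(v)$, whose only key is that of $v$, so it is $F_v$. Hence $F_v=\mathrm{Fa}_G(v)$.

For each chooser $j$, pick an option $\sigma(j)$ with $F_{\alpha_j}\subseteq K(j,\sigma(j))$. The bar of each target lies in some family, and this must be one of the $F_{\alpha_j}$. So $\sigma$ covers every target. It covers each exactly once by Lemma 8, which forces $F_{\alpha_j}=K(j,\sigma(j))$. Thus $G'$ has the family set of $G_\sigma$.

Finally, a graph with this family set is given by a permutation $\pi$ of $V$ with $v\in\mathrm{Fa}_{G_\sigma}(\pi(v))$ for all $v$. The nontrivial cycles of $\pi$ are disjoint directed cycles of $G_\sigma$. As all of these use $h'\to h$, there is at most one. This leaves $O(n)$ choices. ∎

A small change to the construction lets the direction of one edge depend on the satisfiability of $\Phi$.

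**Theorem 4.** *Given a circuit $\Phi$, one can compute in polynomial time a graph $G$ with an edge $u\to y$, such that $G$ has bounded degree, becomes acyclic when one edge is deleted, and satisfies the following.*

1. *If $\Phi$ is unsatisfiable, then in every member of $[G]$, the vertex $y$ has the single parent $u$ and no child.*
2. *If $\Phi$ is satisfiable, then in some member of $[G]$, the vertex $y$ has no parent, has the child $u$, and is an ancestor of all vertices.*

*Consequently, it is coNP-complete, even on such graphs, to decide whether all members contain a given edge. The same holds for a given ancestral relation and for a given non-ancestral relation.*

*Proof.* Let $u=\alpha_{t^*}$, and let $\sigma$ be the selection of an arbitrary valuation. Build $G$ like $G_\sigma$ with two changes. The vertex $u$ gets no leaf in step 3 and has the single parent $\beta_{t^*}$ instead. A new vertex $y$ has the single parent $u$.

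The bar of $t^*$ is now the family of $u$. So, as before, two core vertices are adjacent in $H^+=M_G(V)$ iff they lie in a common block. We regard $y$ as fixed, while $u$ is no longer fixed and has no key. The proof of items 1 to 3 of Lemma 9 applies to $H^+$, as $y$ lies in no triangle.

The nonempty ancestral sets of $G$ are $V\setminus\{y\}$ and $V$, and $y$ has only one neighbor in $H^+$. Hence the d-separations of $G$ are exactly the separations of $H^+$.

Suppose $\Phi$ is unsatisfiable, and let $G'\equiv G$. For each of the $n-1$ keys, choose a vertex whose family in $G'$ contains it. These vertices are distinct. The families chosen for fixed keys contain no bar. Those chosen for choosers lie in blocks, which define a selection. By Lemma 8, this selection misses some target. The family of the one remaining vertex must therefore contain the bar of this target.

Every clique through $y$ is a subset of $\{u,y\}$. It follows that $y$ lies in the family of only one vertex, the one chosen for the key $\{u,y\}$. This vertex must be $y$ itself, which proves item 1.

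Suppose $\Phi$ is satisfiable, and let $\sigma'$ cover every target. Obtain $G'$ from $G$ by using $\sigma'$ in step 1 and setting $\mathrm{Pa}(u)=\{y\}$ and $\mathrm{Pa}(y)=\emptyset$. Since $\sigma'$ covers $t^*$, the moral graph is still $H^+$.

The set $V\setminus\{u,y\}$ is strongly connected in $G'$, because each $z_{pq}$ has a parent other than $u$. It also contains a child of $u$. So the nonempty ancestral sets are $\{y\}$, $\{u,y\}$, and $V$. The d-separations of $G'$ are again the separations of $H^+$, which proves item 2.

The three decision problems are thus coNP-hard. They lie in coNP because a member that violates the property can be guessed and verified by Fact 2. ∎

Unless P = NP, no polynomial-time procedure can therefore play the role of Meek's rules, even if it is given a member of the class.

## 6 Limits of Enumeration and Traversal

We can now complete the dichotomy.

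**Theorem 5.** *Unless P = NP, there is no output-polynomial algorithm that enumerates $[G]$. This holds for each of the following restrictions of the input.*

1. *Only three vertices of $G$ lie on cycles.*
2. *The degree of $G$ is at most a suitable absolute constant, and $G$ becomes acyclic when one edge is deleted.*

*Proof.* Given a formula $\varphi(x)$, let $\Phi(b,x)$ accept if $b=1$ and $\varphi(x)$ holds, or if all inputs are 0. Then $\#\Phi=1+\#\varphi$, and one satisfying input is known. Construct $G$ by Theorem 2 or Theorem 3.

If $\varphi$ is unsatisfiable, then $[G]$ has at most $cn$ members for an absolute constant $c$, and all have the family set of $G$. In the first construction, they are the six graphs obtained by permuting the colors. If $\varphi$ is satisfiable, some member has a different family set.

Run the assumed algorithm for the polynomial number of steps it may take on a class with at most $cn$ members. The formula is unsatisfiable iff the algorithm halts within this time and all its outputs have the family set of $G$. ∎

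By Theorems 1 and 5, and assuming P ≠ NP, inputs with components of size at most $s$ admit polynomial-delay enumeration exactly if $s\le2$.

The lower bound extends to transformational characterizations. A *move system* is a polynomial-time algorithm that maps a graph to a list of graphs. It is *complete* for a class if each member can be reached from each other member by moves that stay within the class.

**Corollary 2.** *Unless P = NP, no move system is complete for all MECs, not even for those of Theorem 2.*

*Proof.* A breadth-first search from $G$ that discards inequivalent graphs by Fact 2 would enumerate $[G]$ in output-polynomial time. ∎

Local moves can be excluded without any assumption. One nonlocal move is already known: a directed cycle can be reversed by passing the families along it (Richardson 1997; Lacerda et al. 2008). This move preserves the family set, so the next bound holds even if such reversals are free.

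**Corollary 3.** *For infinitely many $n$, there is a bounded-degree graph on $n$ vertices whose MEC splits into two nonempty parts, such that the family sets of members from different parts differ in $\Omega(n)$ families. In particular, every ordering of this class has two consecutive members with SHD $\Omega(n)$.*

*Proof.* Apply Theorem 3 to a circuit of size $O(k)$ that accepts iff its $k$ inputs are all equal. Then $n=O(k)$, and exactly two family sets occur. They differ in the blocks of all $k$ input wires. Changing the edges on one vertex pair affects at most two families, so members from different parts have SHD at least $k/2$. ∎

Lastly, Theorem 2 determines the complexity of counting. For DAGs, counting the equivalent DAGs is possible in polynomial time (Wienöbst, Bannach, and Liśkiewicz 2021).

**Corollary 4.** *Computing $|[G]|$ is #P-complete under Turing reductions, even if only three vertices of $G$ lie on cycles.*

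*Proof.* Membership in #P follows from Fact 2. For the circuit in the proof of Theorem 5, Theorem 2 gives $|[G]|=6(1+\#\varphi)$. ∎

## 7 Conclusion

We have located the component size at which the enumeration of Markov equivalent graphs becomes intractable under d-separation. If feedback in the input is confined to pairs of variables, the class is described by the extensions of one PDAG, by 2-CNF formulas, and by single-edge moves. It can then be listed with polynomial delay. Three mutually dependent variables suffice to encode arbitrary circuits, and so does one feedback edge in a sparse graph. Although equivalence is easy to test, efficient enumeration, complete move systems, and efficient complete orientation rules are therefore all impossible in general, unless P = NP.

Our lower bounds use either large degree or large components. It remains open whether polynomial delay is possible when both are bounded, or when the cycles of the input are pairwise disjoint. We have not tried to optimize the delay in Theorem 1. Our results also make no claim about σ-separation (Forré and Mooij 2017), the criterion used for general nonlinear feedback models.

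## References

Aspvall, B.; Plass, M. F.; and Tarjan, R. E. 1979. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 8(3).

Avis, D.; and Fukuda, K. 1996. Reverse search for enumeration. *Discrete Applied Mathematics*, 65.

Chickering, D. M. 1995. A transformational characterization of equivalent Bayesian network structures. In *UAI*.

Claassen, T.; and Mooij, J. M. 2023. Establishing Markov equivalence in cyclic directed graphs. In *UAI*.

Dai, H.; Albrecht, I.; Spirtes, P.; and Zhang, K. 2026. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780.

Dirac, G. A. 1961. On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 25.

Forré, P.; and Mooij, J. M. 2017. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

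Ghassami, A.; Yang, A.; Kiyavash, N.; and Zhang, K. 2020. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. In *ICML*.

Lacerda, G.; Spirtes, P.; Ramsey, J.; and Hoyer, P. O. 2008. Discovering cyclic causal models by independent components analysis. In *UAI*.

Meek, C. 1995. Causal inference and causal explanation with background knowledge. In *UAI*.

Opsut, R. J. 1982. On the computation of the competition number of a graph. *SIAM Journal on Algebraic and Discrete Methods*, 3(4).

Orlin, J. 1977. Contentment in graph theory: Covering graphs with cliques. *Indagationes Mathematicae*, 80(5).

Richardson, T. 1996a. A discovery algorithm for directed cyclic graphs. In *UAI*.

Richardson, T. 1996b. A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. In *UAI*.

Richardson, T. 1997. A characterization of Markov equivalence for directed cyclic graphs. *International Journal of Approximate Reasoning*, 17.

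Sekanina, M. 1960. On an ordering of the set of vertices of a connected graph. *Publications of the Faculty of Science, University of Brno*, 412.

Semnani, P.; and Robeva, E. 2023. Causal structure learning in directed, possibly cyclic, graphical models. arXiv preprint.

Spirtes, P. 1995. Directed cyclic graphical representations of feedback models. In *UAI*.

Verma, T.; and Pearl, J. 1990. Equivalence and synthesis of causal models. In *UAI*.

Verma, T.; and Pearl, J. 1993. Deciding morality of graphs is NP-complete. In *UAI*.

Wang, T.-Z.; Du, W.-B.; and Zhou, Z.-H. 2025. Polynomial-delay MAG listing with novel locally complete orientation rules. In *ICML*.

Wienöbst, M.; Bannach, M.; and Liśkiewicz, M. 2021. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs. In *AAAI*.

Wienöbst, M.; Luttermann, M.; Bannach, M.; and Liśkiewicz, M. 2023. Efficient enumeration of Markov equivalent DAGs. In *AAAI*. arXiv:2301.12212.

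Zhang, J. 2008. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172.

Zhang, J.; and Spirtes, P. 2005. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In *UAI*.
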